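\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\BB}{\mathcal B_\lambda}
\newcommand{\R}{\mathbb R}

\title[The cost threshold for uniqueness of optimal harvesting]{The cost threshold for uniqueness of optimal harvesting in a logistic model with grazing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In dimensions $N=2,3$ we study the harvesting problem
\[
-\Delta u=\lambda\Big[u-\frac{u^2}{K}-c\frac{u^2}{1+u^2}-hu\Big]\ \text{ in }\Omega,\qquad
\frac{\partial u}{\partial\eta}+qu=0\ \text{ on }\partial\Omega,
\]
with efforts $0\le h\le H<1$ and payoff $\int_\Omega hu-\int_\Omega(B_1+B_2h)h$. On a fixed domain, the known uniqueness theorems for the optimality system ask that $B_2$ be large. We ask how large it must be when only a bound $|\Omega|\le M$ is prescribed and $B_1>0$ is arbitrary. Put
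\[
\BB=\frac{K}{\sqrt[3]{54}\,(1+cK)}\Big(\frac{M}{\omega_N}\Big)^{1/6}\Big(\frac{\lambda}{Nq}\Big)^{N/6},
\]
where $\omega_N$ is the volume of the unit ball. Suppose that $cK<8$, or that $c<2(1-H)$ and $K$ is large. For every large $B_2$ below a fixed fraction of $\BB$, we construct a smooth domain and a cost $B_1$ for which each effort has a unique positive state, there are at least two optimal controls, and the number of solutions of the optimality system is at least exponential in $(\BB/B_2)^6$. For $cK<8$ we prove that the order $\lambda^{N/6}$ is sharp as $\lambda\to\infty$. For weak grazing, including $c=0$, the constant is sharp as well.
\end{abstract}

\maketitle

\noindent{\bf Keywords:} Optimal harvesting, Non-uniqueness, Optimality system, Robin boundary condition, Grazing

\section{Introduction}\label{s1}

\noindent Let $N\in\{2,3\}$ and let $\Omega\subset\R^N$ be a bounded connected open set of class $C^2$. A population that grows logistically, is grazed, and is harvested with effort $h$ has steady states given by
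\begin{equation}\label{main}
\left\{\begin{aligned}
-\Delta u&=\lambda u\,[1-m(u)-h(x)]&&\text{in }\Omega,\\
\frac{\partial u}{\partial\eta}+qu&=0&&\text{on }\partial\Omega,
\end{aligned}\right.
\qquad m(s)=\frac sK+\frac{cs}{1+s^2}.
\end{equation}
Here $1/\lambda$ is the diffusion rate, $K>0$ is the carrying capacity, $c\ge0$ measures grazing, and $q>0$. The effort ranges over $U=\{h\in L^2(\Omega):0\le h\le H\}$, where $0<H<1$. An optimal control is a maximizer over $U$ of
\begin{equation}\label{obj}
J(h)=\int_\Omega hu_h-\int_\Omega(B_1+B_2h)h,\qquad B_1,B_2>0,
\end{equation}
where $u_h$ is the positive solution of \eqref{main}. The optimality system (OS) consists of \eqref{main}, with $u>0$, and
\begin{equation}\label{os}
\left\{\begin{aligned}
&-\Delta p+\lambda[h-1+m(u)+um'(u)]p=h\ \text{ in }\Omega,\qquad \frac{\partial p}{\partial\eta}+qp=0\ \text{ on }\partial\Omega,\\
&h=\min\Big\{H,\max\Big\{0,\frac{u-\lambda pu-B_1}{2B_2}\Big\}\Big\}.
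\end{aligned}\right.
\end{equation}

Mallick, Ardra and Sasi \cite{MAS} derived this system for $c<2(1-H)$ and large $K$ and $\lambda$. Their Theorem 1.4 asserts that it has only one solution once $B_2$ is large. For $c=0$ and a Dirichlet condition, uniqueness under a large quadratic cost goes back to Ca\~nada, G\'amez and Montero \cite{CGM} and to Ding and Lenhart \cite{DL}; see also \cite{GM}. The required size of $B_2$ depends on $\Omega$ through elliptic estimates, and these arguments do not tell whether uniqueness can really fail.

Some related problems are known to lack concavity or uniqueness. Mazari and Ruiz-Balet \cite{MR} found both concave and convex behaviour of the total catch in a Neumann model without costs, the latter close to extinction. Lamonaca, Mazari-Fouquer and Nadin \cite{LMN} obtained several solutions of a one-dimensional mean field control system for a fishery, and left open which of them is optimal. Pighin \cite{P} and Christof and Hafemeyer \cite{CH} produced several minimizers of tracking functionals by choosing the target. We know of no earlier example with two optimal controls for \eqref{main}--\eqref{obj}, and of no lower bound for the required $B_2$. In this article we give both, and we show that the lower bound is sharp when grazing is not too strong.

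Fix $q,K,c,H$ and a volume $M>0$. We call $\Omega$ \emph{admissible} (for a given $\lambda$) if $|\Omega|\le M$ and \eqref{main} has exactly one positive solution for every $h\in U$. With $\omega_N$ the volume of the unit ball, set
\begin{equation}\label{defs}
a_\lambda=\omega_N\Big(\frac{Nq}{\lambda}\Big)^N,\qquad \nu=\frac M{a_\lambda},\qquad \kappa=m'(0)=\frac1K+c,\qquad \BB=\frac{\nu^{1/6}}{\sqrt[3]{54}\,\kappa}.
\end{equation}
For large $\lambda$, $a_\lambda$ is asymptotically the volume of the critical ball for survival of the unharvested population (Lemma \ref{flat}). Thus $\nu$ measures the habitat in units of the critical patch. Our examples need the following hypothesis.

\smallskip
\noindent{\bf (G):} There is $s_1>0$ such that $m<1-H$ on $[0,s_1]$ and $m'>0$ on $[s_1,\infty)$.
\smallskip

\noindent Since $\min m'=1/K-c/8$, (G) holds when $cK<8$. It also holds in the range of \cite{MAS}: if $0<c<2(1-H)$ and $K>c/(1-H-c/2)^2$, take $s_1=\sqrt{cK}$ and use $m(s)\le s/K+c/2$ and $m'(s)>1/K-c/s^2$.

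\smallskip
\noindent Our first result is the lower bound.

\begin{theorem}\label{T1}
Assume {\rm(G)} and let $0<\theta<1$. There is $B_0>0$ with the following property. Let $\lambda>0$, $B_2\ge B_0$ and an integer $n\ge1$ satisfy
\[
nB_2^6\le\theta\,\BB^6 .
\]
Then there are a smooth admissible domain $\Omega$ and a cost $B_1>0$ such that $J$ has at least two global maximizers and at least $2^n$ local maximizers in $U$ (for the $L^2$ norm). Each of them gives a solution of {\rm(OS)}.
\end{theorem}

\noindent The next theorem shows how little room remains above this range.

\begin{theorem}\label{T2}
Let $cK<8$. In each of the following cases, for every admissible $\Omega$ and every $B_1>0$, {\rm(OS)} has exactly one solution, and its control is the only optimal control.
\begin{enumerate}[\rm(i)]
\item $\lambda\ge1$ and $B_2\ge C_1\BB$, where $C_1$ depends only on $N,q,K,c$.
\item $c\le\min\{1/K,\,1/(3K^2)\}$, $\varepsilon>0$, $\lambda\ge\lambda_\varepsilon$ and $B_2\ge(1+\varepsilon)\BB$, where $\lambda_\varepsilon$ is independent of $\Omega$, $B_1$ and $B_2$.
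\end{enumerate}
\end{theorem}

\noindent Let $B^*(\lambda)$ be the supremum of those $B_2$ for which (OS) has more than one solution for some admissible $\Omega$ and some $B_1>0$. Theorem \ref{T2} and the case $n=1$ of Theorem \ref{T1} give the following at once.

\begin{theorem}\label{T3}
Under {\rm(G)}, $\liminf_{\lambda\to\infty}B^*(\lambda)/\BB\ge1$. If $cK<8$, then $B^*(\lambda)$ has exact order $\lambda^{N/6}$ as $\lambda\to\infty$. If $c\le\min\{1/K,\,1/(3K^2)\}$, then
\[
\lim_{\lambda\to\infty}\frac{B^*(\lambda)}{\BB}=1 .
\]
The same holds for the threshold defined by non-uniqueness of the optimal control.
\end{theorem}

The examples contain a small ball of high density that is weakly joined to a large thin shell of low density. At a suitable $B_1$, fishing mainly in the ball and fishing mainly in the shell are equally profitable, and an even compromise is worse. The domains have thin necks and depend on $\lambda$ and $B_2$, so there is no conflict with \cite{MAS}, where $\Omega$ is fixed first. For $cK\ge8$ we prove only the lower bound.

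Section \ref{s2} treats positive solutions on domains with thin handles. In Section \ref{s3} we solve a limiting control problem on a ball and a shell. Theorem \ref{T1} is proved in Section \ref{s4}, and Theorem \ref{T2} in Section \ref{s5}.

\section{Positive solutions on domains with thin handles}\label{s2}

\noindent All solutions are bounded weak solutions with the Robin condition of \eqref{main}. For a bounded $C^2$ open set $G$, possibly disconnected, and $V\in L^\infty(G)$, put
\[
Q(\varphi)=\int_G|\nabla\varphi|^2+q\int_{\partial G}\varphi^2,\qquad
\sigma_1(V;G)=\min_{\|\varphi\|_2=1}\Big(Q(\varphi)+\int_GV\varphi^2\Big),\qquad\lambda_1(G)=\sigma_1(0;G).
\]
For connected $G$, the eigenvalue $\lambda_1(tG)$ decreases continuously and strictly from $\infty$ to $0$ as the dilation factor $t$ increases.

We use the following standard facts \cite{Am,CC}. On each component of $G$, a nonnegative solution of \eqref{main} is $C^1$ up to the boundary, is at most $K$, and is either zero or positive on the closure. There is a maximal nonnegative solution $u_h$. It is positive on a component exactly when $\sigma_1(\lambda(h-1))<0$ on that component. On any $G$ we define $J$ by means of this $u_h$. A positive solution $u$ satisfies
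\begin{equation}\label{ground}
Q(\varphi)+\lambda\int_G(h-1+m(u))\varphi^2=\int_Gu^2|\nabla(\varphi/u)|^2,\qquad\varphi\in H^1(G).
\end{equation}
Consequently
\begin{equation}\label{stable}
\sigma_1\big(\lambda(h-1+m(u));G\big)\ge0\qquad\text{if $u>0$ or $u=u_h$.}
\end{equation}

With $N'=N/(N-1)$, Maz'ya's form of the isoperimetric inequality \cite{Maz} is
\begin{equation}\label{mazya}
N\omega_N^{1/N}\|f\|_{N'}\le\int_G|\nabla f|+\int_{\partial G}|f|,\qquad f\in W^{1,1}(G).
\end{equation}
As in Daners \cite{Dan}, it gives Robin estimates that are independent of $G$. Taking $f=\varphi^2$, we obtain
\begin{equation}\label{sob}
\|\varphi\|_{2N'}^2\le C(N,q)\big(Q(\varphi)+\|\varphi\|_2^2\big).
\end{equation}
If $w\ge0$ solves $-\Delta w+Vw=0$ and $V\ge-\Lambda$ with $\Lambda>0$, then testing with $w^{2r-1}$ gives $Q(w^r)\le r\Lambda\int w^{2r}$ for $r\ge1$. Moser iteration of \eqref{sob} then yields
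\begin{equation}\label{moser}
\|w\|_\infty\le C(N,q,\Lambda)\|w\|_2 .
\end{equation}

We assume (G) until the end of Section \ref{s4}. Choose $s_0\in(0,s_1)$ and $\mu_0>0$ such that $m'\ge\mu_0$ on $[0,s_0]\cup[s_1,K]$. The first lemma says that the intermediate densities, where $m$ may decrease, are harmless if they occur on a small set.

\begin{lemma}\label{uniq}
For each $\lambda$ there is $\tau>0$, independent of $G$ and $h$, with the following property. Let $u\le v$ be positive solutions of \eqref{main} on $G$ for the same $h\in U$, and let $Z=\{u<s_1,\ v>s_0\}$. If $|Z|\le\tau$, then $u=v$ and
\begin{equation}\label{nondeg}
\sigma_1\big(\lambda(h-1+m(u)+um'(u));G\big)>0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu=\int_0^1m'(u+t(v-u))\,dt$ and
\[
V=\lambda(h-1+m(v)+u\mu)=\lambda(h-1+m(u)+v\mu).
\]
Since $(-\Delta+V)(v-u)=0$, it suffices to prove that $\sigma_1(V;G)>0$. For $0\ne\varphi\in H^1(G)$ let $z=\varphi/v$ and $X=\int v^2|\nabla z|^2+\int v\varphi^2$. We add the identities \eqref{ground} for $u$ and $v$. As $\mu\ge\mu_0$ outside $Z$, we get
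\[
2\Big(Q(\varphi)+\int V\varphi^2\Big)\ge\int v^2|\nabla z|^2+\lambda\int(u+v)\mu\varphi^2\ge\min\{1,\lambda\mu_0\}X-C\int_Z\varphi^2 .
\]
Let $\chi=(v-s_0/2)_+$. Testing the equation for $v$ with $\chi z^2$ gives
\[
Q(\chi z)\le\int\chi^2|\nabla z|^2+\lambda\int v\chi z^2 .
\]
Also $(\chi z)^2\le v\chi z^2\le2v\varphi^2/s_0$, and $|\varphi|\le2|\chi z|$ on $Z$. By H\"older's inequality and \eqref{sob},
\[
\int_Z\varphi^2\le4|Z|^{1/N}\|\chi z\|_{2N'}^2\le C|Z|^{1/N}X .
\]
The constants do not depend on $G$ or $h$, so the quadratic form is positive when $|Z|$ is small.
\end{proof}

Joining domains by thin channels is a classical way to produce several solutions \cite{Da88}; for Robin problems see \cite{DD}. We need the following version. Let $G$ be a finite union of smooth bounded domains with disjoint closures. Let $\Sigma$ be a finite, possibly empty, union of smooth arcs that meet $\overline G$ only at their end points. We write $G_j\to G$ if $G_j=\Phi_j(G_j')$, where
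\begin{itemize}
\item $G_j'\supset G$ is smooth and bounded, and $G_j'\setminus G$ lies within distance $o(1)$ of $\Sigma$;
\item $\Phi_j$ is a smooth diffeomorphism of $\R^N$, and $\Phi_j\to\mathrm{id}$ in $C^1$.
\end{itemize}
Functions on $G_j$ and $G_j'$ are identified through $\Phi_j$, and functions on $G$ are extended by zero. After translating the components of $G$ into a row, we can always find \emph{connected} $G_j\to G$. Indeed, join a rightmost point of each component to a leftmost point of the next by a segment, add a thin tube around it, and round the corners.

\begin{lemma}\label{linear}
Let $G_j\to G$. Let $V_j$ be uniformly bounded on $G_j$, with $V_j\rightharpoonup V$ in $L^2(G)$.
\begin{enumerate}[\rm(a)]
\item $\limsup\sigma_1(V_j;G_j)\le\sigma_1(V;G)$.
\item Let $w_j\ge0$ solve $-\Delta w_j+V_jw_j=0$ on $G_j$, with $\|w_j\|_2$ bounded. Then the $w_j$ are uniformly bounded, and a subsequence converges in $L^2(G)$ to a solution of $-\Delta w+Vw=0$ on $G$.
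\end{enumerate}
\end{lemma}

\begin{proof}
Since $N\ge2$, the smooth functions on $\overline G$ that vanish near the end points of $\Sigma$ are dense in $H^1(G)$. For large $j$, the set $G_j'$ coincides with $G$ near the support of such a function, which is therefore a test function on $G_j$. This proves (a). In (b), the uniform bound follows from \eqref{moser}, and testing with $w_j$ bounds $w_j$ in $H^1(G)$. A subsequence converges weakly in $H^1(G)$, and strongly in $L^2(G)$ and $L^2(\partial G)$. We pass to the limit against the same test functions.
\end{proof}

Call $G$ \emph{regular} if each component carries at most one positive solution for every $h\in U$. We write $J_j$ for the payoff on $G_j$ with linear cost $B_1^j$.

\begin{lemma}\label{conv}
Let $G_j\to G$ with $G$ regular, and let $B_1^j\to B_1$. Let $h_j\in U(G_j)$ converge weakly to $h$ on $G$. Let $u_j$ be either a positive solution or the maximal solution for $h_j$ on $G_j$. Then $u_j\to u_h$ in $L^2(G)$, and $\limsup J_j(h_j)\le J(h)$. If $h_j$ is the extension of $h$ by zero, then $J_j(h_j)\to J(h)$. In particular, weak limits of optimal controls are optimal.
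\end{lemma}

\begin{proof}
By Lemma \ref{linear}, every subsequence of $u_j$ has a limit point $u$ that is a nonnegative solution for $h$ and satisfies the inequality in \eqref{stable}. On a component where $u=0$, that inequality excludes a positive solution, so $u_h=0$ there. On the other components $u=u_h$ by regularity. The claims about $J$ follow from $|G_j'\setminus G|\to0$ and weak lower semicontinuity of the $L^2$ norm.
\end{proof}

Taking $G_j=G$ shows that $J$ is weakly upper semicontinuous on a regular set. Hence it attains its maximum on every nonempty closed convex subset of $U$.

Consider a family of maximization problems indexed by a linear cost $b\in[b_0,b_1]$. We say that it \emph{switches} with respect to a bounded function $\xi$ if every maximizer $h$ satisfies $\int\xi h\ne0$, and this integral is negative when $b=b_0$ and positive when $b=b_1$.

\begin{lemma}\label{switch}
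{\rm(a)} Let a sequence of families converge to a switching family in the following sense: whenever $b^j\to b$, any sequence of maximizers for the costs $b^j$ has a subsequence converging weakly to a maximizer for $b$. Then the $j$th family switches for all large $j$.

{\rm(b)} If $J$ switches on a regular set, then for some $B_1\in[b_0,b_1]$ there are optimal controls $h^\pm$ with $\int\xi h^-<0<\int\xi h^+$.
\end{lemma}

\begin{proof}
If (a) failed, a limit of the offending maximizers would violate one of the strict conditions in the definition. For (b), consider the set of $B_1$ with an optimal control satisfying $\int\xi h\ge0$, and the analogous set for $\int\xi h\le0$. Both are nonempty, and both are closed by Lemma \ref{conv}. They cover $[b_0,b_1]$, so they intersect.
\end{proof}

\section{A limiting control problem}\label{s3}

\noindent For a positive bounded function $\phi$ on $G$ and $0\le k\in L^2(G)$, define
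\begin{equation}\label{Ib}
t(k)=\frac{\big(\int(1-k)\phi^2\big)_+}{\kappa\int\phi^3},\qquad I_b(k)=t(k)\int k\phi-\int(b+B_2k)k .
\end{equation}
This functional will describe $J$ on a domain that barely supports a population. It does not change when $\phi$ is multiplied by a positive constant. It is weakly upper semicontinuous and tends to $-\infty$ as $\|k\|_2\to\infty$, so it has maximizers. We shall take $\phi$ nearly constant on each of two components.

\begin{lemma}\label{flat}
Let $A$ be a ball of radius $\ell$, or a shell $\{R\ell<|x|<(R+1)\ell\}$ with $R\ge1$. Let $\Lambda=\lambda_1(A)$, and let $\phi_A$ be the principal eigenfunction with maximum $1$. As $\Lambda\to\infty$, uniformly in $R$,
\[
\|\phi_A-1\|_\infty=O(1/\Lambda),\qquad q|\partial A|=\Lambda|A|\,(1+O(1/\Lambda)).
\]
\end{lemma}

\begin{proof}
A constant test function gives $\Lambda\le q|\partial A|/|A|\le2^Nq/\ell$. The function $\phi_A$ is radial, and its derivative vanishes at the radius of its maximum. Integrating $(r^{N-1}\phi_A')'=-\Lambda r^{N-1}\phi_A$ from that radius gives $|\phi_A'|\le2^{N-1}\Lambda\ell$. The oscillation of $\phi_A$ is thus $O(\Lambda\ell^2)=O(1/\Lambda)$. The second claim follows from $q\int_{\partial A}\phi_A=\Lambda\int_A\phi_A$.
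\end{proof}

\begin{proposition}\label{twopatch}
Let $0<\theta<1$. There is $B_0$ such that the following holds whenever $B_0\le B_2\le\BB$. There are a ball $A$ and a shell $S$, lying side by side, with
\[
\lambda_1(A)=\lambda_1(S)=\lambda,\qquad|A|+|S|\le\theta^{-3/4}(B_2/\BB)^6M .
\]
There is also a function $\phi$ on $A\cup S$, whose restrictions are positive principal eigenfunctions, such that $I_b$ switches on some interval $[b_0,b_1]\subset(0,\infty)$.
\end{proposition}

\begin{proof}
Here $o(1)$ refers to $B_2\to\infty$, uniformly in all $\lambda$ with $\BB\ge B_2$. Note that this forces $\lambda\to\infty$. Put
\[
L=\theta^{-1/2}\,54^2(\kappa B_2)^6=\theta^{-1/2}(B_2/\BB)^6\nu,\qquad\rho=(2L)^{-1/3}.
\]
Then
\begin{equation}\label{rho}
\rho\sqrt L=3\theta^{-1/12}\kappa B_2=O(\lambda^{N/6})=o(\lambda).
\end{equation}
Let $A$ be the ball with $\lambda_1(A)=\lambda$. For $R\ge1$ let $S_R$ be the shell of Lemma \ref{flat} whose width satisfies $q|\partial S_R|=\lambda|S_R|$. The ratio $|S_R|/a_\lambda$ is a continuous function of $R$ alone and tends to infinity with $R$. Choose $R$ so that it equals $L$, and let $S$ be the dilate of $S_R$ with $\lambda_1(S)=\lambda$. By Lemma \ref{flat},
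\[
|A|=a_\lambda(1+O(1/\lambda)),\qquad|S|=La_\lambda(1+O(1/\lambda)).
\]
This gives the volume bound. Set $\phi=\phi_A$ on $A$ and $\phi=\rho\,\phi_S$ on $S$.

For the rest of the proof we use the measure $dx/a_\lambda$, which only multiplies $I_b$ by a constant. Let $e_1,e_2$ be the indicators of $A,S$, normalized in $L^2$. Lemma \ref{flat} and \eqref{rho} give $\int\phi^3\to3/2$. They also give, in $L^2$ and uniformly for $0\le\beta\le2$,
\begin{equation}\label{approx}
\phi^2=e_1+o(1),\qquad\frac{\phi}{\rho\sqrt L}=e_2+o(1),\qquad\phi-\rho+\frac\beta{\sqrt L}=e_1+\beta e_2+o(1).
\end{equation}
Write $T=t(0)$, $k=Ty/B_2$ and $b=T(\rho-\beta/\sqrt L)$. As $\beta$ runs from $2$ to $0$, the cost $b$ runs through an interval $[b_0,b_1]$, and $b_0>0$ for large $L$. We have
\[
\frac{B_2}{T^2}I_b(k)=\Big(1-\frac{\int y\phi^2}{\kappa B_2\int\phi^3}\Big)_+\int y\phi-\Big(\rho-\frac\beta{\sqrt L}\Big)\int y-\|y\|_2^2 .
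\]
A maximizer has $I_b\ge0$. Bounding the first factor by $1$ and using \eqref{approx}, we find $\|y\|_2\le\sqrt5+o(1)\le3$. On the set $\|y\|_2\le3$ the positive part is inactive for large $B_2$. There, with $y_i=\int ye_i\ge0$, \eqref{rho} and \eqref{approx} give
\[
\frac{B_2}{T^2}I_b(k)=F_\beta(y)+o(1),\qquad F_\beta(y)=y_1+\beta y_2-\Gamma y_1y_2-\|y\|_2^2,\qquad\Gamma=2\theta^{-1/12}>2 .
\]
The choices $y=e_1/2$ and $y=\beta e_2/2$ show that a maximizer has $F_\beta(y)\ge\frac14\max\{1,\beta\}^2-o(1)$. On the other hand $\|y\|_2^2\ge y_1^2+y_2^2$, and so
\[
\begin{aligned}
y_1=y_2\quad&\Longrightarrow\quad F_\beta(y)\le\frac{(1+\beta)^2}{4(2+\Gamma)}\le\frac{\max\{1,\beta\}^2}{2+\Gamma},\\
y_1\le y_2\quad&\Longrightarrow\quad F_0(y)\le y_1-4y_1^2\le\tfrac1{16},\\
y_1\ge y_2\quad&\Longrightarrow\quad F_2(y)\le(y_1-y_1^2)+(2y_2-3y_2^2)\le\tfrac7{12}.
\end{aligned}
\]
Since $\Gamma>2$, each bound falls short of $\frac14\max\{1,\beta\}^2$ by a fixed amount. Hence $I_b$ switches with respect to $\xi=e_1-e_2$ once $B_2$ is large.
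\end{proof}

\section{Existence of several optimal controls}\label{s4}

\noindent In this section $\lambda$ and $B_2$ are fixed, and constants may depend on them. Let $A,S,\phi,b_0,b_1$ be as in Proposition \ref{twopatch}. We return to Lebesgue measure and normalize $\|\phi\|_2=1$. We first realize $\phi$ as a limit of principal eigenfunctions of connected domains. The second Robin eigenvalue is denoted by $\lambda_2$.

\begin{lemma}\label{dumbbell}
There are connected $D_j\to A\cup S$ and positive numbers $\epsilon_j\to0$ such that
\[
\lambda_1(D_j)=(1-\epsilon_j)\lambda,\qquad\frac{\epsilon_j}{\lambda_2(D_j)-\lambda_1(D_j)}\to0,
\]
and the positive normalized principal eigenfunctions $\phi_j$ converge to $\phi$ in $L^2(A\cup S)$.
\end{lemma}

\begin{proof}
Let $G=A\cup S$ and take connected $G_j\to G$ with $G_j\supset G$. For $\zeta$ in a small square $[-d,d]^2$, choose a smooth diffeomorphism $\Phi_\zeta$ that dilates $A$ and $S$ about their centres so that
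\[
\lambda_1(\Phi_\zeta A)=\lambda+\zeta_1+(-\zeta_2)_+,\qquad\lambda_1(\Phi_\zeta S)=\lambda+\zeta_1+(\zeta_2)_+ .
\]
Using fixed cutoffs around $\overline A$ and $\overline S$, we arrange that $\Phi_\zeta$ is continuous in $\zeta$ in the $C^1$ topology and that $\Phi_0=\mathrm{id}$. Let $\Lambda_j(\zeta)=\lambda_1(\Phi_\zeta G_j)$. Let $\Theta_j(\zeta)$ be the integral over $\Phi_\zeta A$ of the square of the normalized principal eigenfunction of $\Phi_\zeta G_j$. Both functions are continuous, because the eigenvalue is simple.

Suppose that $\zeta^j\to\zeta$. Then $\Phi_{\zeta^j}G_j\to\Phi_\zeta G$. By Lemma \ref{linear}, $\limsup\Lambda_j(\zeta^j)\le\lambda_1(\Phi_\zeta G)=\lambda+\zeta_1$, and every limit point of the eigenfunctions is a normalized eigenfunction on $\Phi_\zeta G$. Its eigenvalue cannot be below $\lambda+\zeta_1$. It follows that
\[
\Lambda_j(\zeta^j)\to\lambda+\zeta_1,\qquad\Theta_j(\zeta^j)\to1\ \text{ if }\zeta_2>0,\qquad\Theta_j(\zeta^j)\to0\ \text{ if }\zeta_2<0 .
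\]
In particular these limits are uniform on the relevant sides of the square.

For each $j$, the gap $\lambda_2-\lambda_1$ of $\Phi_\zeta G_j$ has a positive minimum over the square. Choose $0<\epsilon_j<1/j$ so that $j\epsilon_j$ is below this minimum. For large $j$, the Poincar\'e--Miranda theorem gives $\zeta^j$ with
\[
\Lambda_j(\zeta^j)=(1-\epsilon_j)\lambda,\qquad\Theta_j(\zeta^j)=\int_A\phi^2\in(0,1).
\]
The limits above force $\zeta^j\to0$. Put $D_j=\Phi_{\zeta^j}G_j$. Any limit point of $\phi_j$ is a nonnegative normalized principal eigenfunction on $G$ with the same mass on $A$ as $\phi$. It therefore equals $\phi$.
\end{proof}

\begin{proposition}\label{gadget}
For large $j$ the domain $D_j$ is regular, all nonnegative solutions on it are at most $s_0/2$, and $J$ switches for $B_1\in[\epsilon_jb_0,\epsilon_jb_1]$.
\end{proposition}

\begin{proof}
Let $u$ be a positive solution on $D_j$. Testing with $u$ and using $m(u)\ge u/K$ gives $\int u^3\le K\epsilon_j\int u^2$. Hence $\|u\|_2\le K\epsilon_j|D_j|^{1/2}$, and \eqref{moser} gives
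\begin{equation}\label{small}
\|u\|_\infty\le C\epsilon_j .
\end{equation}
For large $j$, Lemma \ref{uniq} applies to $u$ and the maximal solution, with $Z=\emptyset$. This proves the first two claims.

Now let $h_j=\epsilon_jk_j\in U(D_j)$, where $k_j$ is bounded in $L^2(D_j)$ and converges weakly to $k$ on $A\cup S$. Put $u_j=u_{h_j}$. We claim that
\begin{equation}\label{LS}
u_j/\epsilon_j\to t(k)\phi\quad\text{in }L^2(A\cup S).
\end{equation}
It suffices to argue along subsequences. If $u_j=0$, then $\sigma_1(\lambda(h_j-1);D_j)\ge0$. Testing with $\phi_j$ gives $\int(1-k_j)\phi_j^2\le0$, so $t(k)=0$. If $u_j>0$, put $w_j=u_j/\|u_j\|_2$. By \eqref{small} we may assume that $\|u_j\|_2/\epsilon_j\to t$. We have
\begin{equation}\label{wj}
(-\Delta-\lambda_1(D_j))w_j=\lambda\epsilon_j\big(1-k_j-m(u_j)/\epsilon_j\big)w_j .
\end{equation}
The functions $w_j$ and $\phi_j$ are uniformly bounded by \eqref{moser}, so the right side is $O(\epsilon_j)$ in $L^2$. By the gap condition of Lemma \ref{dumbbell}, the component of $w_j$ orthogonal to $\phi_j$ tends to zero. Thus $w_j\to\phi$. The right side of \eqref{wj} is orthogonal to $\phi_j$, and $m(u_j)/\epsilon_j=\kappa u_j/\epsilon_j+o(1)$ uniformly. In the limit we obtain $\int(1-k)\phi^2=\kappa t\int\phi^3$, that is, $t=t(k)$. This proves \eqref{LS}.

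For $B_1=\epsilon_jb^j$ with $b^j\to b$, we have
\[
\epsilon_j^{-2}J_j(h_j)=\int k_j\frac{u_j}{\epsilon_j}-\int(b^j+B_2k_j)k_j .
\]
By \eqref{small} and \eqref{LS}, the upper limit of this expression is at most $I_b(k)$. It converges to $I_b(k)$ when $k_j$ is a fixed bounded $k\ge0$ extended by zero. This choice lies in $U(D_j)/\epsilon_j$ for large $j$, and such $k$ are dense among the nonnegative $L^2$ functions. If $h_j$ is optimal, then $J_j(h_j)\ge0$, which gives $B_2\|k_j\|_2\le\|u_j/\epsilon_j\|_2\le C$. So the rescaled optimal controls are bounded, and their weak limits maximize $I_b$. Proposition \ref{twopatch} and Lemma \ref{switch}(a) finish the proof.
\end{proof}

On $D_j$, a large effort wipes out the population. To obtain an admissible domain we attach a further ball on which the population always survives.

\medskip
\noindent{\bf Proof of Theorem \ref{T1}:}

\noindent{\bf The additional ball.} Choose $s_2>s_1$ with $\bar m:=\max_{[0,s_2]}m<1-H$. By Lemma \ref{flat} we can fix a ball $O$, independent of $\lambda$, so small that $|O|<(1-\theta^{1/4})M$ and $\min\phi_O>s_1/s_2$. The hypotheses give $\BB\ge B_2\ge B_0$. After enlarging $B_0$ we may therefore assume that
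\[
\lambda_1(O)<\lambda(1-H-\bar m).
\]
Then $t\phi_O$ is a strict subsolution for every $h\in U$ and $0<t\le s_2$. Let $u$ be a positive solution on $O$ and let $t=\min u/\phi_O$. If $t\le s_2$, a strict subsolution would touch $u$ from below, contrary to the strong maximum principle and Hopf's lemma. Hence $u>s_1$ on $\overline O$, and $O$ is regular by Lemma \ref{uniq}.

\smallskip
\noindent{\bf The domain.} Proposition \ref{twopatch} gives $n(|A|+|S|)\le\theta^{1/4}M$. So we can fix a domain $D$ from Proposition \ref{gadget} with $n|D|+|O|<M$. Let $\xi$ be the function with respect to which $J$ switches on $D$. Let $G$ consist of $O$ and $n$ translates of $D$ placed in a row, and let $\xi_i$ be the translate of $\xi$ to the $i$th copy. Take connected $\Omega_j\to G$.

For large $j$ we have $|\Omega_j|\le M$. By Lemma \ref{linear}(a) we also have $\lambda_1(\Omega_j)<\lambda(1-H)$, so every $h\in U(\Omega_j)$ has a positive solution. Take any $h_j\in U(\Omega_j)$, any positive solution $u_j$ for $h_j$, and $v_j=u_{h_j}$. Along a subsequence $h_j\rightharpoonup h$ on $G$, and by Lemma \ref{conv} both $u_j$ and $v_j$ converge to $u_h$. This limit is at most $s_0/2$ on the copies of $D$ and exceeds $s_1$ on $\overline O$. Therefore
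\[
|\{u_j<s_1,\ v_j>s_0\}|\to0 .
\]
Since the choices were arbitrary, Lemma \ref{uniq} shows that for all large $j$ the domain $\Omega_j$ is admissible and \eqref{nondeg} holds for every $h\in U(\Omega_j)$.

\smallskip
\noindent{\bf Two global maximizers.} A control on $G$ is optimal exactly when its restriction to each component is optimal. So $J$ switches on $G$ with respect to each $\xi_i$. By Lemmas \ref{conv} and \ref{switch}, for large $j$ there is $B_1^j>0$ in the switching interval for which $\Omega_j$ has two optimal controls, with opposite signs of $\int\xi_1h$.

\smallskip
\noindent{\bf Local maximizers.} Pass to a subsequence along which $B_1^j\to B_1^\infty$ and both optimal controls converge weakly. Their limits are optimal on $G$, so their integrals against $\xi_1$ are nonzero and of opposite signs. Thus $D$ has optimal controls of both signs at the cost $B_1^\infty$. For each $e\in\{-1,1\}^n$, it follows that $G$ has an optimal control $h^e$ with $e_i\int\xi_ih^e>0$ for all $i$.

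Let $h_j^e$ maximize $J_j$ over
\[
\Big\{h\in U(\Omega_j):\ e_i\int\xi_ih\ge0\ \text{ for }i=1,\dots,n\Big\}.
\]
This set contains the extension of $h^e$ by zero. By Lemma \ref{conv}, every weak limit point of $h_j^e$ is optimal on $G$, and so has nonzero integral against each $\xi_i$. Hence, for large $j$, all $n$ constraints are strict at $h_j^e$. The $2^n$ controls $h_j^e$ are then distinct local maximizers of $J_j$ in $U(\Omega_j)$.

Finally, \eqref{nondeg} and the implicit function theorem make $h\mapsto u_h$ differentiable in $L^\infty$. The adjoint computation of \cite[Section 4]{MAS} gives
\[
J'(h)\gamma=\int(u_h-\lambda pu_h-B_1-2B_2h)\gamma .
\]
So every local maximizer satisfies \eqref{os}. We take $\Omega=\Omega_j$ and $B_1=B_1^j$ for one large $j$. \qed

\section{Uniqueness of the optimality system}\label{s5}

\noindent Let $cK<8$ and $\lambda\ge1$, and let $\Omega$ be admissible. In this section all volume and surface integrals, including those in norms and in $J$, are divided by $a_\lambda$. Then $\Omega$ has measure at most $\nu$, and \eqref{mazya} becomes
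\begin{equation}\label{mazya2}
\|f\|_{N'}\le\frac q\lambda\Big(\int|\nabla f|+\int_{\partial\Omega}|f|\Big).
\end{equation}
Constants $C$ depend only on $N,q,K,c$. Put $\kappa_0=\min m'=1/K-c/8>0$. Let $\kappa_*=\kappa$ if $c\le\min\{1/K,1/(3K^2)\}$, and $\kappa_*=\kappa_0$ otherwise. In both cases
\begin{equation}\label{kstar}
0<\kappa_*\le\frac2K,\qquad m'(s)\ge\kappa_*\Big(1-\frac s{2K}\Big)\quad\text{for }s\ge0 .
\end{equation}
In the first case this follows from
\[
\kappa-m'(s)=\frac{cs^2(3+s^2)}{(1+s^2)^2}\le\frac{3cs^2}{1+s^2}\le\frac32cs\le\frac{s}{2K^2}\le\frac{\kappa s}{2K}.
\]

The main step is a Lipschitz estimate from $L^2$ to $L^3$ that is independent of the domain, together with a refinement that identifies the constant. We use quotient test functions of the kind familiar from Picone's identity and from \cite{BO}.

\begin{proposition}\label{lip}
For $h,k\in U$,
\begin{gather}
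\|u_h-u_k\|_3\le C\|h-k\|_2,\label{L3}\\
\int|u_h-u_k|\,|h-k|\le(1+o(1))\frac{\nu^{1/6}}{\sqrt[3]{54}\,\kappa_*}\|h-k\|_2^2 .\label{sharp}
\end{gather}
Here $o(1)\to0$ as $\lambda\to\infty$, uniformly in $\Omega$, $h$ and $k$.
\end{proposition}

\begin{proof}
Assume $\gamma=h-k\ne0$. Write $u=u_h$, $v=u_k$ and
\[
\psi=u-v,\qquad W=u+v\le2K,\qquad\ell=\log\frac uv,\qquad y=\frac{|\psi|}{\|\gamma\|_2},\qquad g=\frac{|\gamma|}{\|\gamma\|_2}.
\]
Let $\mu=\int_0^1m'(v+t\psi)\,dt$. Then $\mu\ge\kappa_0$, and $\mu\ge\kappa_*(1-W/(4K))$ by \eqref{kstar}.

\smallskip
\noindent{\bf Two energy inequalities.} For a Lipschitz function $F$, test the equation for $u$ with $vF$ and the equation for $v$ with $uF$, and subtract. The boundary terms cancel, leaving
\begin{equation}\label{picone}
\frac1\lambda\int uv\,\nabla\ell\cdot\nabla F+\int uvF(\mu\psi+\gamma)=0 .
\end{equation}
The choice $F=\psi W/(uv)=2\sinh\ell$ gives $\kappa_0\int W\psi^2\le\int W|\gamma||\psi|$. By the Cauchy--Schwarz inequality,
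\begin{equation}\label{E2}
\int Wy^2\le2K/\kappa_0^2 .
\end{equation}
Next take $F=\psi|\psi|/(uv)=\operatorname{sgn}(\ell)(2\cosh\ell-2)$. Then $uv\nabla F=|\psi|W\nabla\ell$, and so
\[
\frac1\lambda\int|\psi|W|\nabla\ell|^2+\int\mu|\psi|^3\le\int|\gamma|\psi^2 .
\]
Put $\mathbf a=\nabla y$ and $\mathbf b=y\nabla W/W$. Since $\psi/W=\tanh(\ell/2)$,
\[
|\mathbf a-\mathbf b|=W|\nabla(y/W)|\le\frac{W|\nabla\ell|}{2\|\gamma\|_2}.
\]
Using $W\le2K$, we arrive at
\begin{equation}\label{E3}
\mathcal D+\int\mu y^3\le\int gy^2,\qquad\text{where }\ \mathcal D=\frac2{K\lambda}\int y|\mathbf a-\mathbf b|^2 .
\end{equation}

\smallskip
\noindent{\bf The boundary term.} Let $0\le\delta\le1$ and $z=(y-\delta)_+$; quotients by $y$ are set to zero where $y=0$. The function $W$ satisfies the Robin condition and $-\Delta W\le\lambda W(1-W/(2K))$. Testing with $z^3/W$ and using $z\le y$, we get
\[
q\int_{\partial\Omega}z^3\le\lambda\int z^3\Big(1-\frac W{2K}\Big)+\int\frac{z^2}y\big(|\mathbf b|^2-3\,\mathbf a\cdot\mathbf b\big).
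\]
We also have the pointwise inequalities
\[
q|\nabla z^3|\le\frac{z^2}y|\mathbf a|^2+\frac94q^2y^3,\qquad|\mathbf a|^2+|\mathbf b|^2-3\,\mathbf a\cdot\mathbf b\le\frac54|\mathbf a-\mathbf b|^2 .
\]
Hence \eqref{mazya2}, applied to $z^3$, gives
\begin{equation}\label{E4}
\|z\|_{3N'}^3\le\int z^3\Big(1-\frac W{2K}\Big)+\frac{5K}8\mathcal D+\frac C\lambda\int y^3 .
\end{equation}
By \eqref{E2}, $\int W(y^3-z^3)\le3\delta\int Wy^2\le C\delta$. Thus \eqref{E3} implies
\[
\mathcal D+\kappa_*\int y^3\le\int gy^2+\frac{\kappa_*}{4K}\int Wz^3+C\delta .
\]
Add to this $N\kappa_*/4$ times \eqref{E4}. The terms in $\mathcal D$ can be dropped because $5NK\kappa_*/32<1$, and those in $Wz^3$ because $N\ge2$. Moreover, H\"older's and Young's inequalities give
\[
\|z\|_4^3\le\Big(1-\frac N4\Big)\|z\|_3^3+\frac N4\|z\|_{3N'}^3 .
\]
We conclude that
\begin{equation}\label{key}
\kappa_*\int(y^3-z^3)+\kappa_*\|z\|_4^3\le\int gy^2+C\delta+\frac C\lambda\int y^3 .
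\end{equation}

\smallskip
\noindent{\bf Proof of \eqref{L3}.} Since $\|g\|_2=1$, \eqref{E3} gives $\kappa_0\|y\|_3^3\le\|y\|_4^2$. Then \eqref{key} with $\delta=0$ gives $\|y\|_4^3\le C\|y\|_4^2$. Hence $\|y\|_4\le C$ and $\|y\|_3\le C$.

\smallskip
\noindent{\bf Proof of \eqref{sharp}.} Let $\delta>0$, $E=\{y>\delta\}$ and $E'=\Omega\setminus E$. Since $y^2-z^2\le2\delta^{1/2}y^{3/2}$, we have
\[
\int gy^2\le\|g\|_{L^2(E)}\|z\|_4^2+C\delta^{1/2}.
\]
Insert this in \eqref{key} and use $\max_{x\ge0}(\alpha x^2-\kappa_*x^3)=4\alpha^3/(27\kappa_*^2)$ for $\alpha\ge0$. The result is
\[
\|y\|_{L^3(E')}\le\frac{\sqrt[3]4}{3\kappa_*}\|g\|_{L^2(E)}+C\big(\delta^{1/2}+\lambda^{-1}\big)^{1/3}.
\]
Also $\|y\|_{L^2(E)}\le\delta^{-1/2}\|y\|_3^{3/2}$, and $\|g\|_{L^2(E)}\|g\|_{L^2(E')}\le\frac12$. Therefore
\[
\int gy\le\|y\|_{L^2(E)}+\nu^{1/6}\|g\|_{L^2(E')}\|y\|_{L^3(E')}
\le C\delta^{-1/2}+\nu^{1/6}\Big[\frac{\sqrt[3]4}{6\kappa_*}+C\big(\delta^{1/2}+\lambda^{-1}\big)^{1/3}\Big].
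\]
As $\sqrt[3]4/6=1/\sqrt[3]{54}$, the choice $\delta=\nu^{-1/6}$ proves \eqref{sharp}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T2}:} Since $m'>0$, \eqref{ground} implies \eqref{nondeg} for every $h\in U$. An optimal control exists by the weak compactness argument of Section \ref{s2}, and it satisfies (OS) as in Section \ref{s4}. It remains to show that every solution $(u,p,h)$ of (OS) satisfies $J(k)<J(h)$ for all $k\in U$ with $k\ne h$.

Put $P=\lambda p$. By \eqref{nondeg} and the maximum principle, $P\ge0$. Hence $h\le u/(2B_2)$. Test the adjoint equation with $P^2/u$ and the state equation with $P^3/u^2$. Combining the two gives
\[
\frac2\lambda\int uP\,|\nabla(P/u)|^2+\int m'(u)P^3=\int\frac{hP^2}u\le\frac1{2B_2}\int P^2 .
\]
It follows that
\begin{equation}\label{Pbound}
\|P\|_3\le\frac{\nu^{1/3}}{2\kappa_0B_2}.
\end{equation}

Let $v=u_k$, $\gamma=k-h$, $f(s)=s(1-m(s))$ and $R=f(v)-f(u)-f'(u)(v-u)$. Then
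\[
-\lambda^{-1}\Delta(v-u)+(h-f'(u))(v-u)=R-\gamma v .
\]
Testing with $P$ gives $\int h(v-u)=\int P(R-\gamma v)$. We obtain the exact identity
\begin{equation}\label{exact}
J(k)-J(h)=\int PR+\int\big[(1-P)v-B_1-2B_2h\big]\gamma-B_2\|\gamma\|_2^2 .
\end{equation}
Where $P\le1$, the formula for $h$ in \eqref{os} gives $[(1-P)u-B_1-2B_2h]\gamma\le0$. So there the second integrand is at most $(1-P)(v-u)\gamma\le|v-u||\gamma|$. Where $P>1$ we have $h=0$ and $\gamma\ge0$, so the second integrand is nonpositive.

For the first integral, note that
\[
f''(s)=-\frac2K+\frac{2c(3s^2-1)}{(1+s^2)^3}\le\frac{cK-4}{2K}.
\]
By \eqref{L3} and \eqref{Pbound}, $\int PR\le C(cK-4)_+\nu^{1/3}B_2^{-1}\|\gamma\|_2^2$. Thus
\begin{equation}\label{final}
J(k)-J(h)\le\int|v-u||\gamma|+\Big(C(cK-4)_+\frac{\nu^{1/3}}{B_2}-B_2\Big)\|\gamma\|_2^2 .
\end{equation}
By \eqref{L3} and H\"older's inequality, the integral on the right is at most $C\nu^{1/6}\|\gamma\|_2^2$. So the right side is negative when $B_2$ exceeds a large multiple of $\nu^{1/6}$, which proves (i).

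In case (ii) we have $cK\le1$ and $\kappa_*=\kappa$. Then \eqref{sharp} and \eqref{final} give
\[
J(k)-J(h)\le\big((1+o(1))\BB-B_2\big)\|\gamma\|_2^2 .
\]
This is negative for $B_2\ge(1+\varepsilon)\BB$ and large $\lambda$. In both cases $h$ is the unique optimal control, and it determines $u$ and $p$. \qed

\end{document}
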